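# Direct search based on success and failure alone for linearly and convexly constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A direct-search method needs to know only one thing about a trial point: whether it is accepted. Under linear constraints, the complexity bound based on probabilistic feasible descent multiplies $\epsilon^{-2}$ by the size of the polling sets and by geometric condition numbers. That size can be exponential in the dimension $n$.

In this paper, we give a deterministic polling rule for any known closed convex feasible set. It tries at most one feasible point per iteration, along a direction of norm at most one, and learns about the objective only from past successes and failures. Suppose that the objective is bounded below and has a Lipschitz gradient, and that the starting point is interior. Then an $\epsilon$-critical iterate is reached within $\mathcal O(n\epsilon^{-2})$ evaluations, plus $n$ times a product of two logarithms. The leading term does not depend on the constraints. From a boundary point of a polyhedron, the number of generators of the tangent cone enters only through an additive start-up cost. We show that such a cost is unavoidable with this kind of feedback.

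## 1 Introduction

Direct-search methods [10] minimize a function by trying steps along polling directions and accepting those that decrease it enough. Without constraints, positive spanning sets drive the gradient norm below $\epsilon$ in $\mathcal O(n^2\epsilon^{-2})$ evaluations [18]. Random directions do so in $\mathcal O(n\epsilon^{-2})$ evaluations with high probability [5].

With linear constraints, the classical directions are generators of approximate tangent cones [11, 12]. Gratton, Royer, Vicente, and Zhang [6] randomized them through the notion of probabilistic feasible descent. Their main result [6, Theorem 6.1 and (6.2)] bounds the number of evaluations, with high probability, by a multiple of

$$
q\left(\frac{\nu+c}{2\kappa}+\frac{B_g}{\eta}\right)^2\epsilon^{-2}. \tag{1.1}
$$

Here $q$ bounds the size of the polling sets, $\nu$ is a Lipschitz constant of the gradient, $B_g$ bounds its norm, and $c$ is the sufficient decrease constant. The numbers $\kappa$ and $\eta$ measure the quality of the directions and the conditioning of the constraints. When $n_b$ variables have bounds and there are no other constraints, (1.1) gives $\mathcal O(nn_b\epsilon^{-2})$.

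Brilli et al. [2] later proved an $\mathcal O(n^2\epsilon^{-2})$ bound for a line-search method on boxes. Roberts and Royer [16] developed a polling theory for convex constraints, with explicit polling sets for polyhedra. The sets constructed in [6, 16] are meant to offer descent whatever the gradient may be. At a degenerate vertex this can take exponentially many directions (see Section 6).

More can be done with richer information. Model-based methods handle convex constraints by interpolating function values [7]. Finite differences attain $\mathcal O(n\epsilon^{-2})$ when infeasible evaluations are allowed or the constraints are bounds [4]. Without constraints, the direction of a gradient can also be recovered from comparisons, at a cost of $n$ times a logarithm that grows with the required accuracy [15, 17].

In this paper, we keep the acceptance test, the step size update, and the criticality measure of [6], and change only the choice of directions. From an interior starting point of any closed convex set, we replace (1.1) by the deterministic bound

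$$
\mathcal O\!\left(n\,\frac{(\nu+c)^2\,(f(x_0)-f_{\rm low})}{c}\,\epsilon^{-2}\right)
$$

plus additive logarithmic terms (Theorem 5.1). The quantities $q$, $\kappa$, $\eta$, and $B_g$ disappear. The rule needs neither $\nu$ nor $\epsilon$, and it never reads a function value. If $\nu$ and $\epsilon$ are supplied, plain comparisons with the current iterate suffice (Corollary 5.1). For polyhedra, every feasible starting point is covered at an additive cost (Proposition 6.1).

Unlike those of [6], our directions are neither normalized nor confined to approximate tangent cones, and some polling sets are empty. Corollary 5.2 restores normalization at the price of a logarithm, given bounds on the problem constants. We count only evaluations and iterations, and all auxiliary convex problems are assumed to be solved exactly.

Several ingredients are borrowed. Recovering gradient directions from comparisons is studied in [9, 17]. The argument that coordinatewise doubling searches have linear total cost appears in [17]. Encoding only the change in the gradient is standard in quantized optimization [13], and John's ellipsoid was used for exploration in [3]. The step specific to this paper is Lemma 3.3. It exhibits a metric, adapted to both the constraints and the gradient, that changes by only $\mathcal O(n)$ in log-determinant over a step. As a result, $\mathcal O(n)$ bits per step keep the gradient estimate accurate, however close the boundary is.

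Section 2 states the problem and the algorithm. Section 3 explains how outcomes are turned into measurements, and Section 4 uses these to track the gradient. Convergence and complexity are proved in Section 5. Section 6 treats starting points on or near the boundary, and Section 7 concludes.

The norm $\|\cdot\|$ is Euclidean. For a positive definite $P$ we write $\|u\|_P=(u^\top Pu)^{1/2}$, so that $|e^\top u|\le\|e\|_{P^{-1}}\|u\|_P$. A convex body is a compact convex set with nonempty interior. In numbered statements and their proofs, the constants hidden by $\mathcal O(\cdot)$ depend only on the step size parameters $\theta$ and $\gamma$.

## 2 Direct search for convexly constrained problems

We study the problem

$$
\min f(x)\quad\text{s.t.}\quad x\in\mathcal F, \tag{2.1}
$$

where $\mathcal F\subset\mathbb R^n$ is closed, convex, and known to the algorithm. We take $\mathcal F$ to have nonempty interior. Otherwise one passes to orthonormal coordinates of its affine hull, and $n$ becomes the dimension of $\mathcal F$. The following assumption is in force throughout.

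**Assumption 2.1** *The function $f$ is continuously differentiable on an open set containing $\mathcal F$. On $\mathcal F$, it is bounded below by $f_{\rm low}$ and its gradient is Lipschitz with constant $\nu>0$.*

Write $g(x)=-\nabla f(x)$ and, for $x\in\mathcal F$ and $r\in(0,1]$,

$$
K(x,r)=\{u:\ x+u\in\mathcal F,\ \|u\|\le r\},\qquad \psi(x,r)=\max_{u\in K(x,r)}g(x)^\top u .
$$

The criticality measure of [6] is $\chi(x)=\psi(x,1)$. Since $rK(x,1)\subset K(x,r)$, we have $\psi(x,r)\ge r\chi(x)$.

The method is [6, Algorithm 2.1] with a quadratic forcing function and no upper bound on the step size. We also allow simple decrease ($c=0$).

> **Algorithm 2.1: Feasible direct search.**
>
> Inputs: $x_0\in\mathcal F$, $\alpha_0>0$, $\theta\in(0,1)$, $\gamma>1$, $c\ge0$. For $k=0,1,\dots$:
>
> 1. Select a finite set $D_k$ of nonzero directions and examine the trial points $x_k+\alpha_kd$, $d\in D_k$, in turn.
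> 2. At the first feasible one with $f(x_k+\alpha_kd)<f(x_k)-c\alpha_k^2/2$, the iteration *succeeds*: $x_{k+1}=x_k+\alpha_kd$ and $\alpha_{k+1}=\gamma\alpha_k$.
> 3. If there is none, it *fails*: $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$.

An iteration with $D_k=\emptyset$ is called *idle*. It reduces the step size and costs no evaluation. A *one-bit rule* selects and orders $D_k$ with no access to $f$ other than knowing which earlier trial points were accepted. We fix the notation

$$
L=\nu+c,\qquad \Delta=f(x_0)-f_{\rm low},\qquad \beta=10^{-3},\qquad \tau_0=\frac{\gamma-1}{4\gamma^2}\le\frac1{16}.
$$

We use John's theorem [8] in the following form. A convex body $C\subset\mathbb R^n$ contains a unique ellipsoid $z+J$ of largest volume, where $J$ is centered at the origin, and $C\subset z+nJ$. In particular, $C\subset2nJ$ when $0\in C$. If $C=-C$, then $z=0$ and $C\subset\sqrt nJ$.

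The starting point will enter our bounds through a local version of Minkowski's symmetry measure (see [1]):

$$
\sigma(x)=\max\{t\in[0,1]:\ x-tu\in\mathcal F\ \text{ for all }u\in K(x,1)\}.
$$

One has $\sigma(x)\ge\min\{1,\operatorname{dist}(x,\partial\mathcal F)\}$. Moreover, $\sigma=1$ at the center of a symmetric set, however thin it is.

**Lemma 2.1** *Let $x\in\mathcal F$ and $r\in(0,1]$.*

*(i) If $s\in\frac13K(x,r)$, then $\frac34(K(x+s,r)+s)\subset K(x,r)$ and $\frac34(K(x,r)-s)\subset K(x+s,r)$.*

*(ii) If $s\in\frac13K(x,1)$, then $\sigma(x+s)\ge\sigma(x)/3$.*

*(iii) Let $z+J$ be the John ellipsoid of $K(x,1)$. If $s\in K(x,1)$, $t\in(0,1]$, and $x+s+tJ\subset\mathcal F$, then $\sigma(x+s)\ge t/(6n)$.*

**Proof.** In (i), the vectors multiplied by $3/4$ are feasible displacements, from $x$ and from $x+s$ respectively, of norm at most $4r/3$. Convexity gives both inclusions.

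For (ii), let $\sigma=\sigma(x)$, $u'\in K(x+s,1)$, and $u=\frac34(u'+s)\in K(x,1)$. Then

$$
s-\tfrac\sigma3u'=\tfrac{1+\sigma/3}{3}\,(3s)+\tfrac49\,(-\sigma u).
$$

Both $3s$ and $-\sigma u$ lie in $\mathcal F-x$, and the weights add up to at most $8/9$. Hence $x+s-\frac\sigma3u'\in\mathcal F$.

For (iii), if $u'\in K(x+s,1)$, then $(u'+s)/2$ and $s$ both lie in $K(x,1)\subset2nJ$. Thus $u'\in6nJ$ and $-\frac{t}{6n}u'\in tJ$. $\square$

Taking $s=tz$ in (iii) shows that every feasible point is within distance $t$ of a point with $\sigma\ge t/(6n)$. That point can be computed without evaluating $f$.

## 3 Measuring slopes with successes and failures

A *batch* with budget $N$ and ceiling $\bar\alpha$ consists of at most $N$ consecutive *tests*. To test a vector $d$ with $\|d\|\le1$, we idle until $\alpha_k\le\bar\alpha$ and then take $D_k=\{d\}$ (or $D_k=\emptyset$ if $d=0$). Successful tests move the iterate, but all outcomes still describe the gradient at the point where the batch began.

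**Lemma 3.1** *Consider a batch that starts at $x$ and has feasible trial points, and let $\delta=NL\bar\alpha$. If the test of $d$ succeeds, then $g(x)^\top d\ge-\delta$. If it fails, then $g(x)^\top d\le\delta$.*

**Proof.** By the mean value theorem, $f(x_k)-f(x_k+\alpha_kd)=\alpha_kg(\xi)^\top d$ for some $\xi\in\mathcal F$ with $\|\xi-x\|\le N\bar\alpha$. The test succeeds exactly when $g(\xi)^\top d>c\alpha_k/2$. The claim follows from $\|g(\xi)-g(x)\|\le N\nu\bar\alpha$. $\square$

Let $u$ and $v$ have norm at most $r$. Within a batch, we classify a number $\lambda\in[-2,2]$ as *low* if the test of $(u-\lambda v)/(3r)$ succeeds, and as *high* otherwise. Numbers below $-2$ are low and numbers above $2$ are high, with no test.

To *measure $u$ against $v$* with guess $\hat p$ and precision $\zeta$, first classify $\hat p$. If it is low, classify $\hat p+2^i\zeta$ for $i=0,1,\dots$ until a high number appears. If it is high, classify $\hat p-2^i\zeta$ until a low number appears. Then bisect between the last two numbers until a low $\lambda$ and a high $\lambda+\zeta$ are found, and return $\lambda+\zeta/2$.

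**Lemma 3.2** *In the setting of Lemma 3.1, suppose that $\mu=g(x)^\top v>0$, that $p=g(x)^\top u/\mu\in[-2,2]$, and that $6r\delta\le\mu\zeta$. Then the measurement makes at most*

$$
2+2\log_2\left(1+2|p-\hat p|/\zeta\right)
$$

*tests. Unless the budget interrupts it, it returns a number within $\zeta$ of $p$.*

**Proof.** By Lemma 3.1, $p\ge\lambda-\zeta/2$ for every low $\lambda$, and $p\le\lambda+\zeta/2$ for every high $\lambda$. This gives the accuracy.

Let $i$ be the last exponent tried. If $i\ge1$, the search did not stop at $i-1$, so $2^{i-1}\le|p-\hat p|/\zeta+1/2$. Hence $2^i\le1+2|p-\hat p|/\zeta$, which also holds for $i=0$. At most $(i+2)+\max\{i-1,0\}\le2i+2$ numbers are classified. $\square$

We next specify how well the gradient has to be known. A *model* at $y\in\mathcal F$ with radius $r$ is a pair $(a,P)$, formed by a vector and a symmetric matrix, such that

$$
\max_{u\in K(y,r)}a^\top u=1,\qquad P\succeq r^{-2}I .
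$$

The vector $a$ estimates a positive multiple of $g(y)$, and $P$ describes the error. We associate with $a$ a maximizer $v$ of $a^\top u$ over $K(y,r)$, and the *slice*

$$
C=\{u\in K(y,r):\ |a^\top u|\le1\}.
$$

This is a convex body containing $0$ and $v$. Let $z+J$ be its John ellipsoid, write $J=\{w:\|w\|_H\le1\}$, and define the *metric*

$$
M=r^{-2}I+H/(4n^2).
$$

Three properties will be used:

$$
\|u\|_M\le\sqrt2\quad\text{for }u\in C, \tag{3.1}
$$

$$
\|e\|_{M^{-1}}\le2n\max_{u\in C}|e^\top u|\quad\text{for }e\in\mathbb R^n, \tag{3.2}
$$

$$
u/t(u)\in C\quad\text{for }u\in K(y,r),\quad\text{where }t(u)=\max\{1,-a^\top u\}. \tag{3.3}
$$

The first follows from $C\subset2nJ$. For the second, $\|e\|_{M^{-1}}\le2n\|e\|_{H^{-1}}=2n\max_{w\in J}e^\top w$, and $z\pm w\in C$ for $w\in J$. The third holds because $K(y,r)$ is convex and contains $0$.

**Definition 3.1** *The model $(a,P)$ is accurate if*

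- *(M1) $\|u\|_P\le5$ for all $u\in C$;*
- *(M2) $\det(M+P)\le72^n\det M$;*
- *(M3) $\|g(y)/\mu_0-a\|_{P^{-1}}\le6\beta$ for some $\mu_0>0$.*

The next lemma shows that the current metric can serve as the matrix $P$ at the next point. Its constants do not depend on $\mathcal F$.

**Lemma 3.3** *Consider a model at $y$ with vector $a$, slice $C$, and metric $M$. Let $s\in\frac13C$, and let $b$ satisfy $|(b-a)^\top u|\le1/8$ on $C$. Then $m=\max_{u\in K(y+s,r)}b^\top u\ge1/3$, and $(b/m,M)$ is a model at $y+s$ satisfying (M1) and (M2).*

**Proof.** Let $K=K(y,r)$, and mark with primes the objects attached to $y+s$ and $b/m$. By (3.3), every $u\in K$ satisfies

$$
b^\top u\le\tfrac98\ \text{ if }t(u)=1,\qquad b^\top u\le-\tfrac78t(u)\ \text{ if }t(u)>1. \tag{3.4}
$$

Also $|b^\top s|\le3/8$. By Lemma 2.1(i), each $u'\in K'$ equals $\frac43u-s$ for some $u\in K$, and $\frac34(v-s)\in K'$. Therefore

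$$
\tfrac13<\tfrac34\left(\tfrac78-\tfrac38\right)\le m\le\tfrac43\cdot\tfrac98+\tfrac38<2 .
$$

If $u'\in C'$, then $b^\top u'\ge-2$, so $u=\frac34(u'+s)$ satisfies $b^\top u\ge-57/32$. By (3.4), $t(u)\le57/28<9/4$. It follows from (3.3) that

$$
C'+s\subset3C. \tag{3.5}
$$

With (3.1), this gives $\|u'\|_M\le(3+\frac13)\sqrt2<5$ on $C'$, which is (M1).

By (3.5), $C$ contains translates of both $J$ and $J'/3$. Being convex, it contains a translate of $\frac12(J+J'/3)$. The support function of this set is

$$
\tfrac12\left(\|e\|_{H^{-1}}+\tfrac13\|e\|_{H'^{-1}}\right)\ \ge\ \tfrac12\|e\|_{H^{-1}+H'^{-1}/9},
$$

and the right-hand side is the support function of an ellipsoid. Since $z+J$ has maximal volume in $C$, we obtain $\det(H^{-1}+H'^{-1}/9)\le4^n\det H^{-1}$. Hence

$$
\det\left(I+H^{1/2}H'^{-1}H^{1/2}\right)\le36^n .
$$

Finally, $M'+M\preceq2(M'+H/(4n^2))$ and $M'^{-1}\preceq4n^2H'^{-1}$. Thus

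$$
\frac{\det(M'+M)}{\det M'}\le2^n\det\left(I+\frac{H^{1/2}M'^{-1}H^{1/2}}{4n^2}\right)\le72^n,
$$

which is (M2). $\square$

## 4 Tracking the gradient while remaining feasible

The basic procedure first moves part of the way along $v$ and then corrects the model. Moving first makes small steps along $-v$ feasible, as the measurements require.

> **Algorithm 4.1: Cycle** (from the iterate $y$, with radius $r$ and model $(a,P)$).
>
> **Advance.** Idle until $\alpha_k\le r/4$ and set $\tau=0$. While $\tau+\alpha_k/r\le1/4$, add $\alpha_k/r$ to $\tau$ and poll $D_k=\{v/r\}$, aborting if the poll fails. Let $x=y+\tau v$ be the point reached.
>
> **Measure.** Let $Q=M+P+aa^\top$. Choose a basis $q_1,\dots,q_n$ that is orthonormal for $M$ and orthogonal for $Q$. Put $\ell_i=\|q_i\|_H$ and $w_i=q_i/\ell_i$. Start a batch with $N=60n$ and $\bar\alpha=\tau_0r/(100n^{5/2})$, and measure against $v$:
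>
> - the vector $z$, with guess $a^\top z$ and precision $\zeta_0=\beta/(4n^{3/2})$, obtaining $p_0$;
> - each $z+w_i$, with guess $p_0+a^\top w_i$ and precision $\zeta_i=\beta/(2\sqrt n\,\ell_i)$, obtaining $p_i$.
>
> Abort if the budget runs out.
>
> **Update.** Define $b$ by $b^\top w_i=p_i-p_0$ for all $i$. At the current iterate $y^+$, compute $m=\max_{u\in K(y^+,r)}b^\top u$. Abort if $m=0$. Otherwise return the model $(b/m,M)$.

We first record what holds whether or not the model is accurate.

**Lemma 4.1** *All trial points of a cycle lie in $y+\frac13C$. If the advance is completed, then $\tau\ge\tau_0$ and $f(y)-f(x)\ge c\tau_0^2r^2/2$.*

**Proof.** The trial points of the advance lie on the segment from $y$ to $y+v/4$. Suppose that the advance is completed, and let $\alpha$ be the last step size it polled. Then $\tau r\le\alpha\gamma/(\gamma-1)$ and $\tau r+\gamma\alpha>r/4$. So $\alpha>\tau_0r$, which gives both inequalities.

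A trial point of the batch has the form $y+\tau v+\sum_lt_l(u_l-\lambda_lv)$, with $u_l\in C$, $|\lambda_l|\le2$, $t_l\ge0$, and $\sum_lt_l\le N\bar\alpha/(3r)\le\tau_0/5$. The total coefficient of $v$ is therefore nonnegative. Together with the $t_l$, it adds up to at most $1/4+3\tau_0/5<1/3$. $\square$

**Proposition 4.1** *If the model is accurate and $\chi(y)\ge2000Lr$, then the cycle does not abort and returns an accurate model. Moreover, $f(y)-f(y^+)\ge\tau_0r\chi(y)/2$.*

**Proof.** Let $\psi=\psi(y,r)\ge r\chi(y)\ge2Lr^2/\beta$.

*The advance.* By (M1) and (M3), $|(g(y)/\mu_0-a)^\top u|\le30\beta$ on $C$. By (3.3), every $u\in K(y,r)$ then satisfies

$$
g(y)^\top u/\mu_0\le a^\top u+30\beta\,t(u)\le1.03 .
$$

Hence $\mu_0\ge\psi/1.03\ge Lr^2/\beta$. For $\xi$ on the segment from $y$ to $y+v$, we have $\|g(\xi)-g(y)\|_{P^{-1}}\le\nu r^2\le\beta\mu_0$. Consequently,

$$
\|g(\xi)/\mu_0-a\|_{P^{-1}}\le7\beta,\qquad g(\xi)^\top v\ge(1-35\beta)\mu_0\ge\psi/2. \tag{4.1}
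$$

Each poll of the advance thus decreases $f$ by at least $\alpha_k\psi/(2r)>c\alpha_k^2/2$, and succeeds. The total decrease is at least $\tau_0\psi/2$, and later iterations do not increase $f$.

*The quality of the guesses.* Put $\mu=g(x)^\top v\ge Lr^2/\beta$, $h=g(x)/\mu$, and $e=g(x)/\mu_0-a$. Since $a^\top v=1$,

$$
h-a=\frac{e-(e^\top v)a}{1+e^\top v}.
$$

By (4.1) and (M1), every $w\in\mathbb R^n$ satisfies

$$
|(h-a)^\top w|\le\frac{7\beta\|w\|_P+35\beta|a^\top w|}{1-35\beta}.
$$

It follows that

$$
|(h-a)^\top u|\le\tfrac1{10}\ \text{ on }C,\qquad \|h-a\|_{Q^{-1}}\le1. \tag{4.2}
$$

The measured vectors belong to $C$, where $|h^\top u|\le1.1$. Since $\ell_i\le2n\|q_i\|_M=2n$, we have $\zeta_i\ge\zeta_0$. Also $6r\delta=3.6\,\tau_0Lr^2n^{-3/2}\le\mu\zeta_0$. So Lemma 3.2 applies to every measurement.

*The number of tests.* By (4.2), the first measurement makes at most $2+2\log_2(801n^{3/2})\le22n$ tests.

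For the others, let $\rho_i=\|q_i\|_Q\ge1$ and $\phi_i=(h-a)^\top q_i/\rho_i$. The vectors $q_i/\rho_i$ are orthonormal for $Q$, so $\sum_i\phi_i^2\le1$ by (4.2). By (3.2), $\|a\|_{M^{-1}}\le2n$. With (M2), this gives

$$
\prod_i\rho_i^2=\frac{\det Q}{\det M}=\frac{\det(M+P)}{\det M}\left(1+\|a\|^2_{(M+P)^{-1}}\right)\le72^n(1+4n^2)\le360^n .
$$

The guess for $z+w_i$ has error at most $\zeta_0+\rho_i|\phi_i|/\ell_i$. The argument of the logarithm in Lemma 3.2 is therefore at most $\rho_i(3+4000\sqrt n\,|\phi_i|)$. By concavity of the logarithm and $\sum_i|\phi_i|\le\sqrt n$, these $n$ measurements make at most

$$
2n+n\log_2360+2n\log_24003\le35n
$$

tests. The total is at most $57n$, so the budget is never reached.

*The new model.* We have $|(b-h)^\top q_i|\le\ell_i(\zeta_i+\zeta_0)\le\beta/\sqrt n$ for each $i$, whence $\|b-h\|_{M^{-1}}\le\beta$. By (3.1) and (4.2), $|(b-a)^\top u|\le1/8$ on $C$. By Lemma 4.1, $y^+-y\in\frac13C$. Lemma 3.3 now gives $m\ge1/3$, (M1), and (M2). Since $\|y^+-x\|\le r$,

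$$
\|g(y^+)/\mu-b\|_{M^{-1}}\le\nu r^2/\mu+\beta\le2\beta .
$$

Dividing by $m$ gives (M3), with $m\mu$ in the role of $\mu_0$. $\square$

A first model is produced by a *restart*. This is a single batch, described in Appendix A together with the proof of the following statement.

**Proposition 4.2** *A restart at $x$, with $\sigma(x)>0$ and radius $r\in(0,1]$, has a budget $N=\mathcal O(n\ln(2n/\sigma(x)))$ and a ceiling $\bar\alpha\le r$ with $\ln(r/\bar\alpha)=\mathcal O(N)$. Its trial points lie in $x+\frac13K(x,r)$. It either aborts or returns a model at its final iterate. If $\chi(x)\ge2000Lr$, it returns an accurate model.*

## 5 Global convergence and complexity

We can now state the polling rule. A *block* means a restart or a cycle, completed or aborted.

> **Algorithm 5.1: Polling rule.**
>
> For $j=0,1,\dots$, perform *stage $j$* with radius $r_j=2^{-j}$. Run a restart and then successive cycles, each using the model returned by the preceding block. The stage ends as soon as a block aborts.

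With ties broken by any fixed convention, this is a deterministic one-bit rule with $|D_k|\le1$. The next lemma shows that steering the step size costs no more, up to a constant, than the tests do.

**Lemma 5.1** *Consider consecutive blocks with budgets $N_1,\dots,N_B$, starting at iteration $0$. Suppose that the first has radius $r$, and that each later radius equals the preceding one or its half. Then these blocks comprise $\mathcal O(|\ln(\alpha_0/r)|+\sum_iN_i)$ iterations.*

**Proof.** Give iteration $k$ a level $\Lambda_k$, equal to a quarter of the radius during an advance and to the ceiling during a batch. Let $\Phi_k=|\ln(\alpha_k/\Lambda_k)|$.

Split the iterations into runs of three kinds: the idle iterations preceding a test or an advance, the polls of one advance, and single test iterations. Block $i$ has at most $2N_i+2$ runs.

If $k$ and $k+1$ belong to the same run, the step size moves toward the level without crossing it. Then $\Phi_{k+1}\le\Phi_k-\min\{\ln\gamma,\ln(1/\theta)\}$. Otherwise,

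$$
\Phi_{k+1}\le\Phi_k+\ln(\gamma/\theta)+|\ln(\Lambda_{k+1}/\Lambda_k)| .
$$

Block $i$ has at most two levels, and their logarithms are within $\mathcal O(N_i)$ of the logarithm of its radius. The last terms therefore add up to $\mathcal O(\sum_iN_i)$. Summing over $k$, with $\Phi_k\ge0$ and $\Phi_0\le|\ln(\alpha_0/r)|+\mathcal O(N_1)$, proves the claim. $\square$

Let $k_\epsilon$ be the first index with $\chi(x_k)\le\epsilon$. When $|D_k|\le1$, reaching it takes at most $k_\epsilon+1$ evaluations.

**Theorem 5.1** *Apply Algorithm 2.1 to Problem (2.1) under Assumption 2.1, with $c>0$ and the polling rule of Algorithm 5.1. Let $x_0$ be an interior point of $\mathcal F$ and $\sigma_0=\sigma(x_0)$. Then all trial points are feasible and $\liminf_k\chi(x_k)=0$. Moreover, for every $\epsilon\in(0,L]$,*

$$
k_\epsilon=\mathcal O\!\left(n\,\frac{L^2\Delta}{c\,\epsilon^2}+n\ln\frac{2L}{\epsilon}\,\ln\frac{2nL}{\sigma_0\epsilon}+|\ln\alpha_0|\right). \tag{5.1}
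$$

**Proof.** By Lemma 4.1, Proposition 4.2, and Lemma 2.1(ii), all trial points are feasible, and the iterate reached after $B$ blocks has $\sigma\ge3^{-B}\sigma_0$. In particular, every restart is well defined.

By Lemma 4.1, each cycle completed in stages $0,\dots,j$ decreases $f$ by at least $c\tau_0^24^{-j}/2$. Each stage has at most two other blocks. So every stage is finite, and the number $B_j$ of blocks in stages $0,\dots,j$ satisfies

$$
B_j\le\frac{2\Delta}{c\tau_0^2}\,4^j+2(j+1). \tag{5.2}
$$

If every block of stage $j$ started at a point with $\chi\ge2000Lr_j$, then Propositions 4.2 and 4.1 would show by induction that none of them aborts. Hence stage $j$ contains an iterate with $\chi<2000L\,2^{-j}$. This proves $\liminf_k\chi(x_k)=0$.

Let $j_*$ be the least $j$ with $2000L\,2^{-j}\le\epsilon$, so that $2^{j_*}\le4000L/\epsilon$. Then $k_\epsilon$ is at most the number of iterations in stages $0,\dots,j_*$. With $B_{-1}=0$, the budgets in these stages add up to

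$$
\mathcal O\Big(nB_{j_*}+n\sum_{j=0}^{j_*}\big[\ln(2n/\sigma_0)+B_{j-1}\big]\Big).
$$

By (5.2), this is

$$
\mathcal O\Big(n\big[\Delta\,4^{j_*}/c+(j_*+1)^2+(j_*+1)\ln(2n/\sigma_0)\big]\Big).
$$

Lemma 5.1 now yields (5.1). $\square$

### Only linear constraints

On a box, the leading term of (5.1) is of order $n\epsilon^{-2}$ even when every variable has bounds. The bounds of [2, 6] are of order $n^2\epsilon^{-2}$ in that case. With $m$ independent equalities the order is $(n-m)\epsilon^{-2}$, which [6] obtains when there are no inequalities. Here it persists under any number of inequalities, degenerate or not.

### Only comparisons

Sufficient decrease was used only to bound the length of the stages. It can be dropped if a suitable radius is known.

**Corollary 5.1** *Let $c\ge0$ and $\epsilon\in(0,L]$, and let $x_0$ be interior. Run a single stage with radius $r=\epsilon/(2000L)$ and $\alpha_0=r$. Then*

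$$
k_\epsilon=\mathcal O\!\left(n\,\frac{L\Delta}{\epsilon^2}+n\ln\frac{2n}{\sigma_0}\right).
$$

**Proof.** As long as the blocks start at points with $\chi>\epsilon$, none aborts, and each cycle decreases $f$ by at least $\tau_0r\epsilon/2$. There are at most $4000L\Delta/(\tau_0\epsilon^2)$ such cycles. Apply Lemma 5.1. $\square$

For $c=0$, the method only compares feasible points with the current iterate, and the leading term is $nT$ with $T=\nu\Delta/\epsilon^2$. This is the order of the known lower bounds for unconstrained methods that see exact function values and must return an $\epsilon$-stationary point. Deterministic methods of that kind need at least $nT/500$ values when $1\le T\le n/\ln(en)$ [14]. See [19] for randomized methods.

### Only normalized directions

**Corollary 5.2** *In the setting of Corollary 5.1, suppose also that a bound $\|\nabla f\|\le B_g$ on $\mathcal F$ is known. Then the rule can be modified to poll only unit vectors, with*

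$$
k_\epsilon=\mathcal O\!\left(\Big[n+\ln\Big(2+\frac{B_g}{\epsilon}\Big)\Big]\Big[1+\frac{L\Delta}{\epsilon^2}\Big]+n\ln\frac{2n}{\sigma_0}\right).
$$

**Proof.** In each batch let $\vartheta=\min\{1,\delta/B_g\}$, and idle until $\alpha_k\le\vartheta\bar\alpha$ before every test. If $\|d\|<\vartheta$, let the test fail by taking $D_k=\emptyset$. This is consistent with Lemma 3.1, because $|g(x)^\top d|\le\delta$. Otherwise poll $d/\|d\|$. The step is then $\alpha'd$ with $\alpha'\le\bar\alpha$, and the required decrease lies in $[0,c\alpha'^2/2]$. So Lemma 3.1 and the feasibility arguments remain valid.

In the advance, replace $r$ by $\|v\|$. We still have $\tau\ge\tau_0$, and the proof of Proposition 4.1 is unchanged. By (4.1), $\|v\|\ge r\epsilon/(2B_g)$ in the cycles counted in Corollary 5.1.

Since $Lr=\epsilon/2000$, each level $\Lambda$ in the proof of Lemma 5.1 now satisfies $\ln(r/\Lambda)=\mathcal O(N+\ln(2+B_g/\epsilon))$. Each block therefore costs an additional $\mathcal O(\ln(2+B_g/\epsilon))$ iterations. $\square$

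## 6 Starting on or near the boundary

As noted after Lemma 2.1, a boundary point can be shifted inward before the run begins. For polyhedra, one can also start at the given point itself.

Let $V$ be a finite set of unit generators of the tangent cone $\mathcal T$ at $x_0$. By [12, Proposition 10.3] (see also [6, (3.2)]), there is $\kappa>0$ such that

$$
\max_{d\in V}e^\top d\ge\kappa\max\{e^\top u:\ u\in\mathcal T,\ \|u\|\le1\}
$$

whenever the right-hand side is positive. Choose $\bar t\in(0,1/2]$ with $x_0+\bar tV\subset\mathcal F$, and let $z+J$ be the John ellipsoid of $K(x_0,1)$.

**Proposition 6.1** *Let $\mathcal F$ be a polyhedron, $x_0\in\mathcal F$, and $c>0$. Idle until $\alpha_k\le\bar t$, poll $D_k=\{(d+\alpha_kz)/2:\ d\in V\}$ until an iteration succeeds, and then follow Algorithm 5.1. For $\epsilon\in(0,L]$, put*

$$
\alpha_*=\theta\min\left\{\alpha_0,\ \bar t,\ \frac{\kappa\epsilon}{L+\|\nabla f(x_0)\|}\right\}.
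$$

*Then the number of evaluations needed to reach $\chi\le\epsilon$ is at most $|V|\,(1+\log_{1/\theta}(\alpha_0/\alpha_*))$ plus the bound (5.1) with $\sigma_0=\alpha_*^2/(12n)$.*

**Proof.** We may assume $\chi(x_0)>\epsilon$. Then some $d\in V$ has $g(x_0)^\top d>\kappa\epsilon$. With step size $\alpha$, the corresponding trial point decreases $f$ by more than

$$
\tfrac12\alpha\kappa\epsilon-\tfrac12\alpha^2\left(\|\nabla f(x_0)\|+\nu\right).
$$

This is at least $c\alpha^2/2$ once $\alpha\le\kappa\epsilon/(L+\|\nabla f(x_0)\|)$. The first success thus occurs with some $\alpha\in[\alpha_*,\bar t\,]$, which accounts for the first term.

Every trial step $s=\alpha(d+\alpha z)/2$ satisfies

$$
x_0+s+\tfrac{\alpha^2}2J=\tfrac12(x_0+\alpha d)+\tfrac12\left(x_0+\alpha^2(z+J)\right)\subset\mathcal F .
$$

So it is feasible, and $\sigma(x_0+s)\ge\alpha_*^2/(12n)$ by Lemma 2.1(iii). Apply Theorem 5.1 from the accepted point. The term $|\ln(\gamma\alpha)|$ is absorbed by the second term of (5.1). $\square$

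The number of generators now multiplies a logarithm rather than $\epsilon^{-2}$. Neither an exponential start-up cost at a vertex nor a term of order $n\ln(1/\sigma_0)$ can be avoided in general.

**Proposition 6.2** *Consider Algorithm 2.1 with any one-bit rule, possibly randomized. Let $n\ge3$ and $N\ge1$, and write points as $(u,t)\in\mathbb R^{n-1}\times\mathbb R$.*

*(i) Let $\mathcal F=\{\|u\|_\infty\le t\le1\}$ and $x_0=0$. For some linear $f$ with $\Delta=1$, the probability of reaching $\chi<n^{-1/2}$ within $N$ evaluated trial points is at most $N2^{1-n}$.*

*(ii) Let $\mathcal F=\{\|u\|\le t\le1\}$ and $x_0=(0,s)$ with $0<s\le1/8$, so that $\sigma_0\ge s/2$. For some linear $f$ with $\Delta\le2$, the probability of reaching $\chi<1/2$ within $N$ evaluated trial points is at most $2^N(8s)^{(n-2)/2}$.*

**Proof.** (i) For $\xi\in\{\pm1\}^{n-1}$ let $f_\xi(u,t)=(n-2)t-\xi^\top u$. Its minimum on $\mathcal F$ is $-1$, attained at $(\xi,1)$, so $\chi(0)\ge n^{-1/2}$.

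If $\|u\|_\infty\le t$ and $f_\xi(u,t)<0$, then $\xi_iu_i>0$ for every $i$. Hence a feasible point improves on $x_0$ for at most one $\xi$. Fix the random seed. Until the first success, the trial points do not depend on $\xi$, so at most $N$ values of $\xi$ lead to a success within $N$ trials. Averaging over $\xi$ and the seed proves the claim.

(ii) For a unit vector $\xi$ let $f_\xi(u,t)=((1-s)t-\xi^\top u)/s$. Its minimum is $-1$, and $f_\xi(x_0)=1-s$. Since $\mathcal F$ has diameter $2$, we have $\chi\ge(f_\xi+1)/2$ on $\mathcal F$. Thus $\chi<1/2$ forces $\xi^\top u>(1-s)\|u\|$, that is, $\big\|\xi-u/\|u\|\big\|<\sqrt{2s}$.

By volume comparison, a maximal $\sqrt{8s}$-separated subset of the unit ball of $\mathbb R^{n-2}$ has at least $(8s)^{-(n-2)/2}$ points. Lift it to a hemisphere to obtain a set $\Xi$ of unit vectors with the same separation. Each feasible point has $\chi<1/2$ for at most one $\xi\in\Xi$. For a fixed seed, at most $2^N$ points can occur as iterates within $N$ trials. Averaging over $\Xi$ and the seed completes the proof. $\square$

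The polytope in (i) has only $2n-1$ facets. The same argument applies to a random subset of its tangent cone at $0$, drawn without knowledge of $f$. If that subset contains a descent direction with probability at least $p$ for every $f_\xi$, its expected size is at least $p\,2^{n-1}$. So the factor $q$ in (1.1) is exponential for such sets, and randomization alone cannot remove it.

## 7 Conclusions

From an interior point, direct search on any closed convex set attains deterministically the order $n\epsilon^{-2}$ that random polling attains without constraints, up to additive logarithmic terms. One bit per evaluation is enough. The geometry of the feasible set affects only the cost of starting and restarting.

Our constants are large, and each cycle computes a John ellipsoid, so we make no claim about practical performance. It would be useful to find a cheaper metric with the stability of Lemma 3.3. We also leave open whether the logarithm in Corollary 5.2 is needed for normalized directions.

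## A Proof of Proposition 4.2

Write $\sigma=\sigma(x)$, $K=K(x,r)$, and $S=K\cap(-K)$. Then $\sigma K\subset S$, so $S$ is a symmetric convex body. Let $w_1,\dots,w_n$ be the semi-axes of its John ellipsoid, viewed as vectors.

> **Algorithm A.1: Restart.** Start a batch with budget $N$ and ceiling $\bar\alpha$, where
> $$\zeta=\frac{\beta\sigma}{8n^3},\qquad N=n\left\lceil4+2\log_2(1+2/\zeta)\right\rceil,\qquad\bar\alpha=\frac{\sigma^2r}{50Nn^5}.$$
>
> 1. Test each $w_i/r$, and replace $w_i$ by $-w_i$ if the test fails. Let $v=\frac1n\sum_iw_i$.
> 2. Measure each $w_i/(2n)$ against $v$, with guess $0$ and precision $\zeta$, obtaining $p_i$. Abort if the budget runs out.
> 3. Define $b$ by $b^\top w_i=2np_i$. At the current iterate $y$, compute $m=\max_{u\in K(y,r)}b^\top u$. Abort if $m=0$. Otherwise return $(a,M)$, where $a=b/m$ and $M$ is the metric associated with $a$ at $y$.

**Proof.** The bounds on $N$ and $\ln(r/\bar\alpha)$ follow from the definitions. Every tested vector lies in $S/r$, and $N\bar\alpha\le r/3$. So all trial points lie in $x+\frac13S$.

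By John's theorem, each element of $S$ is a combination of the $w_i$ whose coefficient vector has Euclidean norm at most $\sqrt n$, and hence $\ell_1$ norm at most $n$. Therefore

$$
\max_{u\in K}|e^\top u|\le\frac n\sigma\max_i|e^\top w_i|\qquad\text{for all }e\in\mathbb R^n. \tag{A.1}
$$

Suppose now that $\chi(x)\ge2000Lr$, so that $\psi=\psi(x,r)\ge2Lr^2/\beta$. Let $\omega=\max_i|g(x)^\top w_i|$. By (A.1), $\omega\ge\sigma\psi/n$. With $\delta=NL\bar\alpha$, this gives

$$
r\delta=\frac{\sigma^2Lr^2}{50n^5}\le\frac{\beta\sigma\omega}{100n^4}. \tag{A.2}
$$

After Step 1, Lemma 3.1 gives $g(x)^\top w_i\ge-r\delta$ for all $i$. Since $\omega>r\delta$, one of these numbers equals $\omega$. Hence

$$
\mu=g(x)^\top v\ge\omega/n-r\delta\ge\omega/(2n).
$$

Let $h=g(x)/\mu$. Then $|h^\top w_i|/(2n)\le1$, and (A.2) yields $6r\delta\le0.12\,\beta\sigma\mu/n^3\le\mu\zeta$. By Lemma 3.2, the budget is not reached and $|(b-h)^\top w_i|\le2n\zeta$. By (A.1), $|(b-h)^\top u|\le\beta/(4n)$ on $K$.

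Let $s=y-x\in\frac13K$. By Lemma 2.1(i), every $u'\in K(y,r)$ equals $\frac43u-s$ for some $u\in K$. Thus

$$
|(b-h)^\top u'|\le\frac{\beta}{2n}\qquad\text{for all }u'\in K(y,r). \tag{A.3}
$$

Let $u_*\in K$ attain $\psi$. Then $\frac34(u_*-s)\in K(y,r)$ and $\frac34h^\top(u_*-s)\ge\psi/(2\mu)$. Also $\psi\ge\mu$, because $v\in K$. So (A.3) gives $m\ge\psi/(3\mu)\ge1/3$, and the restart does not abort.

The returned model has $P=M$. Hence (M1) follows from (3.1), and (M2) from $\det(2M)=2^n\det M$. By (3.2) and (A.3), $\|b-h\|_{M^{-1}}\le\beta$. With $\mu_0=m\mu\ge\psi/3$,

$$
\|g(y)/\mu_0-a\|_{M^{-1}}\le\frac{\nu r^2}{\mu_0}+\frac\beta m\le\tfrac32\beta+3\beta\le6\beta,
$$

which is (M3). $\square$
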